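# An Elementary Proof of the Generalization Bound for Data-Driven Projections in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many sample linear programs (LPs) does it take to learn a good projection matrix? Sakaue and Oki answered this question with an $\mathrm{O}(nk^2\log mk)$ bound on the pseudo-dimension, where LPs with $m$ constraints are projected from $n$ to $k$ variables. Their proof reformulates the LP, enumerates its vertices by Cramer's rule, and invokes Warren's theorem from real algebraic geometry. This paper gives a short proof that needs none of these. On the LP side, we slide one variable toward zero and apply induction. On the counting side, we minimize one explicit function and count its critical points by linear algebra. The proof uses only undergraduate mathematics and gives the explicit bound $2nk(k+1)\log_2(7m+14)$.

## 1 Introduction

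A large LP can be solved approximately by restricting its variables to a low-dimensional subspace. When similar LPs arrive repeatedly, it is natural to choose this subspace from past instances. Sakaue and Oki [12] proposed this approach under the name *data-driven projection*. Their main theorem [12, Theorem 4.4] bounds the pseudo-dimension of the resulting optimal-value functions by $\mathrm{O}(nk^2\log mk)$. This gives a sample size that suffices for every method of learning the projection.

Their proof has two parts. The first shows that the signs of certain polynomials determine whether the optimal value reaches a threshold. It splits the variables to obtain a constraint matrix of full column rank, appeals to the existence of an optimal vertex, and tests every candidate basis through Cramer's rule. The second part counts sign patterns by citing Warren's theorem [13], which rests on bounds for the number of connected components of real algebraic sets.

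### 1.1 Our contribution

We prove the theorem at full strength (Theorem 4.4), simplifying both parts.

**No vertices or determinants.** The degrees of the polynomials enter the bound only through a logarithm, so degree $3^k$ is affordable. The whole LP part then reduces to one observation: a variable can be moved toward zero until it gets there or a constraint stops it (Lemma 4.2). Rank deficiency, degeneracy, and unboundedness need no attention.

**No real algebraic geometry.** We count the patterns directly, using the fact that a gradient vanishes at an interior minimum (Lemma 4.3). Neither Bézout's theorem nor any bound on connected components is used. A reader who prefers to cite Warren's theorem can skip this lemma, and the proof then consists of one short induction and one inequality (Remark 4.5).

### 1.2 Related work

**Generalization bounds for projections.** Our outline, which finds polynomials that decide the outcomes and then counts their patterns, is that of Goldberg and Jerrum [4] and of [12]. Nguyen and Nguyen [8] obtained an $\mathrm{O}(nk\min\{m,k\log m\})$ bound for convex quadratic programs with bounded feasible regions. They use regularization, Carathéodory's theorem, enumeration of active sets, and the Goldberg–Jerrum framework. General bounds for losses defined by first-order formulas appear in [5, 9]. The bound of [9] also implies the theorem considered here, but it relies on block elimination over the reals and on bounds for connected components of sign conditions.

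**Elimination of linear variables.** The induction in Lemma 4.2 is a special case of *virtual substitution*, due to Weispfenning [14] and Loos and Weispfenning [6]. Our observation is that its most basic form already suffices for the theorem of [12].

**Counting sign patterns.** Lemma 4.3 is a Warren-type bound, and we claim no novelty for the estimate. Its proof borrows three ideas:

- perturbing polynomials into general position, as in Warren [13] and Pollack and Roy [11];
- counting through critical points, as in Milnor [7];
- adding high even powers so that the critical-point equations reduce monomials, as in Basu, Pollack, and Roy [2, Chapter 12].

We combine them through a truncated penalty, which avoids any analysis of the zero sets and their intersections beyond general position. Bhardwaj [3] recently used a perturbed quartic penalty in a related way, to count vertices of polytopes with semidefinite lifts.

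**Notation.** Throughout, $m,n,k$ are positive integers and polynomials have real coefficients. The *pattern* of polynomials $f_1,\dots,f_\ell$ at $\theta\in\mathbb{R}^\nu$ is the set $\{\,i \mid f_i(\theta)>0\,\}$. The polynomials *decide* a statement about $\theta$ if its truth value depends only on their pattern at $\theta$.

## 2 Projected LPs

An LP instance is a triple $\pi=(c,A,b)\in\mathbb{R}^n\times\mathbb{R}^{m\times n}\times\mathbb{R}^m$, representing the problem of maximizing $c^\top x$ subject to $Ax\le b$. Substituting $x=Py$ for a *projection matrix* $P\in\mathbb{R}^{n\times k}$ gives an LP in $k$ variables, with optimal value

$$u(P,\pi)=\max\{\,c^\top Py \mid APy\le b\,\}.$$

Each feasible $y$ yields a feasible point $Py$ of the original LP with the same objective value. Hence $u(P,\pi)$ measures how well $P$ serves the instance $\pi$.

## 3 Learning projections from data

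Instances are drawn from an unknown distribution $\mathcal{D}$ on a set $\Pi$, and the learner seeks $P$ with large $\mathbb{E}_{\pi\sim\mathcal{D}}[u(P,\pi)]$. We work in the setting of [12].

**Assumption 3.1.** There is a constant $H>0$ such that each $\pi\in\Pi$ has the above form, has $x=0$ as a feasible point, and has optimal value at most $H$.

The maximum defining $u(P,\pi)$ then exists and lies in $[0,H]$. The class to be analyzed is

$$\mathcal{U}=\{\,u(P,\cdot)\colon\Pi\to\mathbb{R} \mid P\in\mathbb{R}^{n\times k}\,\}.$$

We place no restriction on the rank or norm of $P$, and feasible regions may be unbounded.

## 4 Generalization bound

The sample size is controlled by the following quantity [10].

**Definition 4.1.** Instances $\pi_1,\dots,\pi_N\in\Pi$ are *shattered* by $\mathcal{U}$ if, for some thresholds $t_1,\dots,t_N\in\mathbb{R}$, every subset of $\{1,\dots,N\}$ equals $\{\,i\mid u(P,\pi_i)\ge t_i\,\}$ for some $P$. The *pseudo-dimension* $\mathrm{pdim}(\mathcal{U})$ is the supremum of such $N$.

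By uniform convergence [1], a sample of $\mathrm{O}\big((H/\varepsilon)^2(\mathrm{pdim}(\mathcal{U})\log(H/\varepsilon)+\log(1/\delta))\big)$ independent instances estimates $\mathbb{E}[u(P,\pi)]$ within $\varepsilon$ for all $P$ at once, with probability at least $1-\delta$. This fact motivates the theorem and is not used in its proof.

### 4.1 Upper bound on $\mathrm{pdim}(\mathcal{U})$

We treat the objective as one more constraint:

$$u(P,\pi)\ge t\iff \text{some } y\in\mathbb{R}^k \text{ satisfies } APy-b\le0 \text{ and } t-c^\top Py\le 0. \tag{1}$$

The first question is therefore: *which polynomials decide whether a linear system is solvable?*

**Lemma 4.2.** *Consider a system of $r$ non-strict linear inequalities in $k\ge0$ unknowns, whose coefficients and constant terms are polynomials of degree at most $d$ in $\theta\in\mathbb{R}^\nu$. Its solvability is decided by at most $(r+1)^{k+1}-1$ polynomials of degree at most $3^kd$.*

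*Proof.* We use induction on $k$. For $k=0$, the system reads $h_j(\theta)\le0$ for $j=1,\dots,r$, and $h_1,\dots,h_r$ decide it.

For $k\ge1$, write the inequalities as $a_jy_k+h_j\le0$, with $h_j$ affine in $y_1,\dots,y_{k-1}$. Given a solution, slide $y_k$ toward zero until it reaches zero or some inequality $i$ with $a_i\ne0$ is tight. Thus it suffices to try $y_k=0$ and $y_k=-h_i/a_i$. Multiplying by $a_i^2$ in the latter case, we see that the system is solvable if and only if one of the following holds:

- the system $h_j\le 0$ $(j=1,\dots,r)$ is solvable;
- for some $i$, we have $a_i^2>0$ and the system $a_i^2h_j-a_ia_jh_i\le0$ $(j=1,\dots,r)$ is solvable.

These $r+1$ systems have $k-1$ unknowns and coefficients of degree at most $3d$. Take the polynomials that decide them by induction, together with $a_1^2,\dots,a_r^2$. Their degrees are at most $3^kd$, and their number is at most $(r+1)\big((r+1)^k-1\big)+r=(r+1)^{k+1}-1$. ∎

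Next we count patterns. The idea is to raise a thin wall along the zero set of each polynomial, so that every pattern traps a local minimum. No point lies under more than $\nu$ walls, so each such minimum is a critical point of a low-degree polynomial from a short list.

**Lemma 4.3.** *Polynomials $f_1,\dots,f_\ell$ of degree at most $\Delta$ on $\mathbb{R}^\nu$ have at most $(4\Delta+1)^\nu\sum_{j=0}^{\nu}\binom{\ell}{j}$ patterns.*

*Proof.* Let $X$ consist of one point for each pattern. Put $\rho(\theta)=\eta\sum_{j=1}^\nu\theta_j^{4\Delta+2}$, with $\eta>0$ so small that $\rho<1$ on $X$. The set $K=\{\,\theta\mid\rho(\theta)\le1\,\}$ is compact.

*Making the walls thin.* Choose each $s_i>0$ smaller than all positive values of $f_i$ on $X$. The shifted polynomials $f_i-s_i$ have the same patterns on $X$ as before and have no zeros there. The image of a polynomial map $\mathbb{R}^\nu\to\mathbb{R}^{\nu+1}$ has measure zero, so we can choose the shifts such that no $\nu+1$ of the $f_i-s_i$ have a common zero. Then $\max_{i\in J}|f_i-s_i|$ has a positive minimum on $K$ whenever $|J|=\nu+1$. After replacing each $f_i$ with $\lambda(f_i-s_i)$ for a large $\lambda>0$, we therefore have:

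(a) $|f_i|\ge1$ on $X$ for every $i$;

(b) at each point of $K$, at most $\nu$ indices $i$ satisfy $|f_i|<1$.

*Trapping a minimum.* Consider the continuously differentiable function

$$G=\rho+\sum_{i=1}^{\ell}\big(\max\{0,\,1-f_i^2\}\big)^2 .$$

For $x\in X$, let $x^*$ minimize $G$ on the compact set $\{\,\theta\in K\mid f_i(x)f_i(\theta)\ge0\text{ for all }i\,\}$. By (a), $G(x^*)\le G(x)=\rho(x)<1$. This forces $\rho(x^*)<1$ and $f_i(x^*)\neq0$ for all $i$. Hence $x^*$ is an interior point of that set, and $\nabla G(x^*)=0$. Moreover, $x^*$ has the same pattern as $x$, so the points $x^*$ are distinct.

Let $I=\{\,i\mid |f_i(x^*)|<1\,\}$, which has size at most $\nu$ by (b). The summands with $i\notin I$ have zero gradient at $x^*$, so $x^*$ is a critical point of the polynomial

$$G_I=\rho+\sum_{i\in I}(1-f_i^2)^2 .$$

There are $\sum_{j=0}^\nu\binom{\ell}{j}$ choices of $I$. It remains to show that each $G_I$ has at most $(4\Delta+1)^\nu$ critical points.

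*Counting critical points.* Let $Z$ be any finite set of critical points of $G_I$. On $Z$, the equation $\partial G_I/\partial\theta_j=0$ expresses $\theta_j^{4\Delta+1}$ as a polynomial of smaller total degree. By repeated substitution, every polynomial agrees on $Z$ with a linear combination of the $(4\Delta+1)^\nu$ monomials whose exponents are all at most $4\Delta$. Every function on a finite set is interpolated by a polynomial, so these monomials span $\mathbb{R}^Z$. Hence $|Z|\le(4\Delta+1)^\nu$. ∎

Comparing this count with the $2^N$ outcomes required for shattering gives the theorem.

**Theorem 4.4.** $\mathrm{pdim}(\mathcal{U})\le 2nk(k+1)\log_2(7m+14)$. *In particular,* $\mathrm{pdim}(\mathcal{U})=\mathrm{O}(nk^2\log mk)$.

*Proof.* Suppose that $N$ instances are shattered, and set $\nu=nk$, $L=(m+2)^{k+1}$, and $\Delta=3^k$. Apply Lemma 4.2 to (1) with $\theta=P$, $r=m+1$, and $d=1$. Each statement $u(P,\pi_i)\ge t_i$ is decided by at most $L$ polynomials of degree at most $\Delta$. Together, these polynomials must have at least $2^N$ patterns. Lemma 4.3 and the binomial theorem give

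$$2^N\le(5\Delta)^\nu\sum_{j=0}^{\nu}\binom{NL}{j}\le(5\Delta)^\nu(3L)^\nu\Big(1+\frac1{3L}\Big)^{NL}\le(15\Delta L)^\nu\,2^{N/2},$$

where we used $1\le(3L)^{\nu-j}$ for $j\le\nu$ and $\mathrm{e}^{1/3}<\sqrt2$. Thus $N\le2\nu\log_2(15\Delta L)$. Since $15\cdot3^k\le7^{k+1}$ for $k\ge1$, we have $15\Delta L\le(7m+14)^{k+1}$, as required. ∎

**Remark 4.5 (Using Warren's theorem instead).** The form of Warren's theorem used in [12] says that $\ell\ge\nu$ polynomials of degree at most $\Delta\ge1$ in $\nu$ variables realize at most $(8\mathrm{e}\ell\Delta/\nu)^\nu$ sign vectors in $\{-,0,+\}^\ell$; see [13] and [4, Corollary 2.1]. If this is granted, Lemma 4.2 alone shows that shattering $N\ge\nu$ instances requires $2^{N/\nu}\le8\mathrm{e}\Delta L\,(N/\nu)$. This gives $N=\mathrm{O}(\nu\log\Delta L)=\mathrm{O}(nk^2\log(m+2))$.

**Remark 4.6 (Role of the thin walls).** One could instead use critical points of a perturbation of the product $\prod_i f_i^2$. Its degree grows with $\ell$, and the resulting count $(\mathrm{O}(\ell\Delta))^\nu$ adds a term $nk\log nk$ to the bound. Summing thin walls keeps the degree independent of $\ell$. This is why the bound in Theorem 4.4 is linear in $n$.

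## 5 Conclusion

We have given a self-contained proof of the pseudo-dimension bound of Sakaue and Oki, with explicit constants and with $\log(m+2)$ in place of $\log mk$. The proof also explains the form of the bound. There are $nk$ parameters, and each contributes about $\log(m+2)$ bits for each of the $k$ eliminated variables.

## 6 Limitations and discussions

Lemma 4.2 produces polynomials of degree up to $3^k$, whereas [12, Lemma 4.3] achieves degree $2k+1$. This difference does not affect the theorem, but the smaller degree may matter in other applications. Our count is also not tuned to LPs with few constraints. In particular, it does not recover the $\mathrm{O}(nkm)$ branch of the bound in [8]. Finally, we have treated only the upper bound and have not addressed its gap to the $\Omega(nk)$ lower bound of [12].

## References

[1] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

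[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[3] A. Bhardwaj. Rank-sensitive vertex bounds for semidefinite lifts. arXiv:2610.04498, 2026.

[4] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[5] T. Q. Le, A. T. Nguyen, and V. A. Nguyen. Provably data-driven multiple hyper-parameter tuning with structured loss function. In *ICML*, 2026. arXiv:2602.02406.

[6] R. Loos and V. Weispfenning. Applying linear quantifier elimination. *The Computer Journal*, 36(5):450–462, 1993.

[7] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15:275–280, 1964.

[8] A. T. Nguyen and V. A. Nguyen. Provably data-driven projection method for quadratic programming. In *AAAI*, 2026. arXiv:2509.04524.

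[9] A. T. Nguyen and V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.

[10] D. Pollard. *Convergence of Stochastic Processes*. Springer, 1984.

[11] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I*, 316:573–577, 1993.

[12] S. Sakaue and T. Oki. Generalization bound and learning methods for data-driven projections in linear programming. In *NeurIPS*, 2024. arXiv:2309.00203.

[13] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133(1):167–178, 1968.

[14] V. Weispfenning. The complexity of linear problems in fields. *Journal of Symbolic Computation*, 5(1–2):3–27, 1988.
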